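\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cg}{\mathcal G}
\newcommand{\ck}{\mathcal K}
\newcommand{\ind}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\ent}{\operatorname{ent}}
\newcommand{\kl}[2]{D(#1\,\|\,#2)}
\newcommand{\sca}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title[Linear aggregation of logarithms of quantum states]{Exponential bounds for linear aggregation of logarithms of quantum states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

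\begin{abstract}
We consider aggregation of density matrices for the relative entropy loss. Given $n$ copies of an arbitrary state on $\C^d$ and Hermitian matrices $H_1,\dots,H_N$, we construct an estimator which, with probability $1-e^{-x}$, does as well as the best Gibbs state proportional to $\exp(\sum_k\lambda_kH_k)$, up to a remainder of order $(N\log(nd)+x)\log(nd)/n$. The weights range over all of $\R^N$, and no commutation, locality or spectral gap is assumed. The bound is thus uniform in the temperature and covers ground states. When $d$ is of the order of a power of $n$ and $N$ is not too large, we prove a matching lower bound. The rate is then $N\log^2(n)/n$, which exceeds the commutative rate by a logarithmic factor. We also determine the optimal remainder in deviation for aggregation of $N$ arbitrary states, in any dimension larger than $\log_2N+1$, for all confidence levels above $1-1/N$.
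\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In the aggregation problem of \cite{nem,tsy}, one receives a sample and $N$ fixed candidates, and has to compete with the best of their combinations. We study this problem when the sample consists of $n$ copies of an unknown quantum state $\rho$ on $\C^d$, and the loss is the relative entropy
\[
\kl{\rho}{\sigma}=\tr\rho(\log\rho-\log\sigma).
\]
For probability densities, Butucea, Delmas, Dutfoy and Fischer \cite{bddf} combine the logarithms of the candidates. This operation keeps its meaning for matrices. If $\sigma_1,\dots,\sigma_N$ are invertible states and $H_k=\log\sigma_k$, it produces the Gibbs states
\begin{equation}\label{eq:gibbs}
\sigma_\lambda=\frac{\exp(H_\lambda)}{\tr\exp(H_\lambda)},\qquad H_\lambda=\sum_{k=1}^N\lambda_kH_k .
\end{equation}
Up to additive constants, the $H_k$ are arbitrary Hermitian matrices. Given a set of weights $\mathcal U\subset\R^N$, we look for an estimator $\hat\sigma$ such that, for every state $\rho$, with probability at least $1-e^{-x}$:
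\begin{equation}\label{eq:oracle}
\kl{\rho}{\hat\sigma}\le\inf_{\lambda\in\mathcal U}\kl{\rho}{\sigma_\lambda}+R_{n,N,x}.
\end{equation}
This is a sharp oracle inequality in deviation. Model selection aggregation corresponds to the $N$ coordinate vectors, and linear aggregation to $\mathcal U=\R^N$. In the linear problem the size of $\lambda$ is an inverse temperature, and the oracle may take it as large as it wishes.

For probability distributions, the model selection problem has remainder $\log(N)/n$ in expectation without any assumption, see \cite{cat,yang}. Bounds in deviation call for other procedures, see \cite{aud,drz} for the quadratic loss. For the Kullback-Leibler loss, the remainder $(\log(N)+x)/n$ is obtained in \cite{bddf} when the logarithms of all densities relative to a reference density are bounded, with a constant which is exponential in this bound. Without boundedness, the optimal deviations in the well-specified case are found in \cite{clmqz}, which also gives bounds under misspecification. These procedures evaluate the likelihoods of all candidates on the same sample. This is not possible for quantum states, since the $H_k$ do not commute.

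Several quantum tools replace such a simultaneous evaluation. Threshold search finds one likely event among $N$ with $O((\log^2N+x)x)$ copies \cite{bo}. Theorem A.2 of \cite{copw} selects the best of $N$ bounded observables with expected regret $O(\sqrt{\log(N)/n})$, and \cite{jhl,gpstw} estimate all their means to accuracy $\eta$ from $O(\log(N)(\log(N)+x)/\eta^2)$ copies. Applied directly to the observables $\log\sigma_\lambda$, these results give remainders of order $n^{-1/2}$ which grow with $\|H_\lambda\|$. The cost of agnostic learning with leading constant one is raised as Question 14 in \cite{aa}.

Gibbs states of local Hamiltonians can be learned by the methods of \cite{aaks,hkt,blmt}. These papers recover the parameter $\lambda$ in a well-specified model, at a cost which must increase as the temperature goes to zero. Estimation of an unstructured state in relative entropy is treated in \cite{fo}, and the necessity of a logarithmic factor in that problem is reported in \cite[Section 10.30.66]{laif}. We know of no earlier bound of the form \eqref{eq:oracle} for noncommuting matrices and unrestricted weights.

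Our main result, Theorem \ref{theo:linear}, is that \eqref{eq:oracle} holds for $\mathcal U=\R^N$ and any $H_1,\dots,H_N$, with
\begin{equation}\label{eq:rate-lin}
R_{n,N,x}=\beta\,\frac{\big(N\log(nd)+x\big)\log(nd)}{n}
\end{equation}
and an absolute constant $\beta$. For instance, $O(sq^2/\eta)$ copies suffice, up to logarithmic factors, to come within $\eta$ of the best thermal or ground state of a $q$-qubit Hamiltonian with $s$ unknown Pauli terms. No assumption is made on $\rho$. Proposition \ref{prop:low-lin} gives a lower bound of order
\begin{equation}\label{eq:low-lin}
\frac{N\log(d/N)\log(en/N)+x\log(end/x)}{n}\cdot
\end{equation}
Hence \eqref{eq:rate-lin} is optimal when $\log d$ and $\log n$ are comparable and $N^2\le\min(n,d)$. For commuting matrices the remainder in expectation is at most of order $N\log(nd)/n$, so the product of two logarithms is due to noncommutativity. The lower bound uses the fact that any linearly independent vectors are ground states of Hamiltonians taken from a single two-dimensional space.

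For model selection aggregation of $N$ arbitrary states, possibly singular, Theorem \ref{theo:ms} gives
\begin{equation}\label{eq:rate-ms}
R_{n,N,x}=\beta\,\eps\log\Big(\frac{\min(N,d)}{\eps}\Big),\qquad \eps=\frac{\log(N)+x}{n}\le1 .
\end{equation}
By Proposition \ref{prop:low-ms}, for $d\ge1+\log_2N$ this is optimal whenever $x\ge\log N$. It is optimal for all $x\geq 1$ if $N$ or $d$ is at most polynomial in $n$. The remainder of \cite{bddf} cannot be attained for quantum states, even for two qubit states with bounded ratios, see Remark \ref{rem:fail}.

Our bounds do not match in every regime. When $x$ is small and $d$ is superpolynomial in $n$, a factor $\log(d)/\log(n)$ separates \eqref{eq:rate-lin} from \eqref{eq:low-lin}, and the inverse factor appears when $d=n^{o(1)}$. The first gap also occurs in \eqref{eq:rate-ms}, with $\min(N,d)$ in place of $d$. Our estimators depend on $x$ and use collective measurements, and we make no claim of computational efficiency.

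Section \ref{sec:not} fixes the notation. Section \ref{sec:proc} describes the aggregation procedure and proves a general oracle inequality, which is applied to the linear and model selection problems in Section \ref{sec:app}. The lower bounds are in Section \ref{sec:lower}. The measurement used by the procedure is constructed in the Appendix.

\section{Notations}\label{sec:not}

All spaces are finite-dimensional, and $d\ge2$. The letters $C,c$ denote positive absolute constants which may change from line to line. Hermitian matrices are compared in the positive semi-definite order, scalars stand for multiples of the identity, and $\|\cdot\|$ is the Euclidean or the operator norm. For $X$ Hermitian, $\ind\{X\ge t\}$ is its spectral projection on $[t,\infty)$. We set $\log_+=\max(\log,0)$.

A state is a matrix $\rho\ge0$ with $\tr\rho=1$. We set $\kl{\rho}{\sigma}=+\infty$ if the range of $\rho$ is not contained in that of $\sigma$. We write $\Ent$ for the entropy of a state or of a probability vector, and $\ent(p)=\Ent(p,1-p)$.

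A measurement is a family of matrices $M_y\ge0$ with $\sum_yM_y=1$, or more generally a positive operator valued measure. In the state $\omega$, it gives the outcome $y$ with probability $\tr(\omega M_y)$. An \emph{estimator} is a measurement on $(\C^d)^{\otimes n}$ whose outcome $\hat\sigma$ is a state on $\C^d$, and $\P_\rho$ is its law in the state $\rho^{\otimes n}$. Measuring disjoint groups of copies one after the other, in a way that depends on earlier outcomes, defines an estimator.

We use the following standard facts, see \cite{bha,wat}. The logarithm is operator monotone and operator concave, and for $A,B>0$:
\begin{equation}\label{eq:log}
\log B-\log A=\int_0^\infty\big((A+t)^{-1}-(B+t)^{-1}\big)\,dt.
\end{equation}
The relative entropy is non-negative and convex, and does not increase under a channel (a completely positive trace preserving map). Operator monotonicity gives, for all states $\rho,\sigma,\tau$:
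\begin{equation}\label{eq:dom}
\sigma\le e^K\tau\quad\Longrightarrow\quad\kl{\rho}{\tau}\le\kl{\rho}{\sigma}+K.
\end{equation}

\section{Aggregation for the relative entropy}\label{sec:aggr}

We first treat a finite family of states dominated by a reference state. We then show that a Gibbs family can be replaced by such a finite family, whose size does not depend on the range of the weights.

\subsection{Aggregation procedure}\label{sec:proc}

The procedure improves a current state by mixing it with one candidate at a time, as in the greedy method of \cite{lb}. It needs a measurement which finds a useful candidate, and a variance bound which shows that the gain from mixing pays for the error of that measurement.

\subsubsection{Selection of a candidate}

Set $\alpha=10^{-3}$. The following threshold search result is proved in the Appendix. What we need beyond \cite{bo,copw} is that its cost is additive in $\log N$ and $x$.

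\begin{prop}\label{prop:search}
There is an absolute constant $C_0$ with the following property. Let $N\ge2$, $x>0$, let $T_1,\dots,T_N$ be orthogonal projections on a space $\ck$, and let $L\ge C_0(\log(N)+x)$ be an integer. There is a measurement on $\ck^{\otimes L}$, with outcome $\hat k\in\{1,\dots,N\}\cup\{\emptyset\}$, such that for every state $\omega$ on $\ck$ the following hold in the state $\omega^{\otimes L}$ with probability at least $1-e^{-x}$:
\begin{enumerate}
\item if $\hat k\ne\emptyset$, then $\tr(\omega T_{\hat k})>1/4$;
\item if $\max_k\tr(\omega T_k)\ge1-\alpha$, then $\hat k\neq\emptyset$.
\end{enumerate}
\end{prop}

\subsubsection{Variance and concavity}

In \cite{aud,drz,bddf}, fast rates come from bounding a variance by the gap in Jensen's inequality. The next lemma is an operator inequality of this kind, so it holds whatever the true state is. It requires no lower bound on eigenvalues.

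\begin{lem}\label{lem:var}
Let $\kappa\ge2$ and let $\tau,\tau'$ be positive definite with $\tau/2\le\tau'\le\kappa\tau$. Set:
\[
X=\log\tau'-\log\tau,\qquad J=\log\frac{\tau+\tau'}2-\frac{\log\tau+\log\tau'}2\cdot
\]
Then $J\ge0$, and for all $\Lambda>1$ we have $X^2\le12\log(\Lambda)\,J+8\kappa/\Lambda$.
\end{lem}

\begin{proof}
For $t\ge0$, let $P=(\tau+t)^{-1}$, $Q=(\tau'+t)^{-1}$, $D_t=P-Q$ and $S_t=P+Q$. We have $S_t\le3P$. Since $QS_t^{-1}P=(P^{-1}+Q^{-1})^{-1}$, we get:
\[
D_tS_t^{-1}D_t=(S_t-2Q)S_t^{-1}(2P-S_t)=S_t-4(\tau+\tau'+2t)^{-1}.
\]
By \eqref{eq:log}, this gives $X=\int_0^\infty D_t\,dt$ and $2J=\int_0^\infty D_tS_t^{-1}D_t\,dt\ge0$.

Let $u,w$ be unit vectors and $\Pi_t=\ind\{(\Lambda-1)\tau\ge t\}$. Diagonalizing $\tau$ and $\tau'$, we find:
\[
\int_0^\infty\Pi_tP\,dt=\log\Lambda,\qquad
\int_0^\infty(1-\Pi_t)\tau P^2\,dt=\frac1\Lambda,\qquad
\int_0^\infty\tau'Q^2\,dt=1.
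\]
The Cauchy-Schwarz inequality and the first identity yield:
\[
\int_0^\infty|\sca{\Pi_tw}{D_tu}|\,dt
\le\int_0^\infty\|S_t^{1/2}\Pi_tw\|\,\|S_t^{-1/2}D_tu\|\,dt
\le\big(6\log(\Lambda)\sca{u}{Ju}\big)^{1/2}.
\]
For the remaining part, write $D_t=P(\tau'-\tau)Q=P\tau^{1/2}\,Y\,\tau'^{1/2}Q$, where $Y=\tau^{-1/2}\tau'^{1/2}-\tau^{1/2}\tau'^{-1/2}$ has norm at most $\sqrt\kappa+\sqrt2\le2\sqrt\kappa$. The other two identities yield:
\[
\int_0^\infty|\sca{(1-\Pi_t)w}{D_tu}|\,dt\le2\sqrt{\kappa/\Lambda}.
\]
Thus $\|Xu\|\le(6\log(\Lambda)\sca{u}{Ju})^{1/2}+2\sqrt{\kappa/\Lambda}$, and we conclude by squaring.
\end{proof}

\subsubsection{The aggregate}

Let $N\geq 2$, $K\ge0$ and $x>0$. Let $h$ be an invertible state and let $\sigma_1,\dots,\sigma_N$ be states such that:
\begin{equation}\label{eq:ref}
\sigma_k\le e^Kh\quad\text{for }1\le k\le N.
\end{equation}
For a number of stages $S\ge0$, to be chosen below, we set:
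\[
\kappa=2e^K(4/3)^S,\qquad \Lambda=256\,\kappa\,(16/15)^S,\qquad B=12\log\Lambda,
\]
and for $0\le i\le S$:
\[
u_i=B\,(15/16)^i,\qquad m_i=\big\lceil8\alpha^{-1}(16/15)^i\big\rceil,\qquad L_i=\big\lceil C_0(\log(N)+x+S-i)\big\rceil.
\]

We start from $\tau_0=h$. Stage $i\in\{0,\dots,S-1\}$ uses $L_i$ new blocks of $m_i$ copies. Let
\[
X_k=\log\frac{\tau_i+\sigma_k}{2}-\log\tau_i,\qquad
T_k=\ind\Big\{\frac1{m_i}\sum_{j=1}^{m_i}X_k^{(j)}\ge\frac{u_i}4\Big\},
\]
where $X_k^{(j)}$ acts on the $j$-th copy of a block. We apply the measurement of Proposition \ref{prop:search} to these projections, with $x+S-i$ in place of $x$, and we set:
\[
\tau_{i+1}=\tfrac34\tau_i+\tfrac14\sigma_{\hat k}\quad\text{if }\hat k\ne\emptyset,\qquad\tau_{i+1}=\tau_i\quad\text{otherwise}.
\]
The aggregate is $\hat\sigma=\tau_S$. It uses $\sum_{i<S}m_iL_i\le C_1(\log(N)+x)(16/15)^S$ copies, for an absolute constant $C_1\ge1$. We take for $S$ the largest non-negative integer for which this bound is at most $n$, and $S=0$ if there is none.

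\begin{prop}\label{prop:gen}
Assume \eqref{eq:ref} and set $\eps=(\log(N)+x)/n$. For every state $\rho$, with probability at least $1-e^{-x}$:
\[
\kl{\rho}{\hat\sigma}\le\min_{1\le k\le N}\kl{\rho}{\sigma_k}+C\eps\big(1+K+\log_+(1/\eps)\big).
\]
\end{prop}

\begin{proof}
We may assume that the minimum is finite. Let $k^*$ attain it, and write $\Delta(\tau)=\kl{\rho}{\tau}-\kl{\rho}{\sigma_{k^*}}$. Each stage uses new copies. So the conclusions of Proposition \ref{prop:search} hold at all stages, except on an event of probability at most $\sum_{i<S}e^{-x-(S-i)}\le e^{-x}$. We show by induction that $\Delta(\tau_i)\le u_i$ outside this event. For $i=0$, \eqref{eq:dom} gives $\Delta(h)\le K\le B$.

Assume that $\Delta(\tau_i)\le u_i$ for some $i<S$. The function
\[
g_k(a)=\Delta(\tau_i)-\Delta\big((1-a)\tau_i+a\sigma_k\big)
\]
is concave on $[0,1]$. Set:
\[
\mu_k=\tr(\rho X_k)=g_k(1/2),\qquad v_k=\tr(\rho X_k^2),\qquad\gamma_k=g_k(1/4)-\mu_k/2.
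\]
Since $\tau_i\ge(3/4)^Sh$, Lemma \ref{lem:var} applies to $\tau=\tau_i$ and $\tau'=(\tau_i+\sigma_k)/2$, and $\gamma_k=\tr(\rho J)$. It gives $v_k\le B\gamma_k+(15/16)^S/32$. As $B\geq 1$, we deduce that:
\begin{equation}\label{eq:offset}
\sqrt{\frac{v_k}{\alpha m_i}}\le\frac{v_k}B+\frac B{4\alpha m_i}\le\gamma_k+\frac{u_i}{16}\cdot
\end{equation}
Let $p_k=\tr(\rho^{\otimes m_i}T_k)$. This is the probability that an average of $m_i$ i.i.d. variables, with mean $\mu_k$ and second moment $v_k$, is at least $u_i/4$.

Suppose first that $\hat k=k\neq\emptyset$. Then $p_k>1/4$, and Chebyshev's inequality forces $\mu_k+2\sqrt{v_k/m_i}\ge u_i/4$. By \eqref{eq:offset}:
\[
\Delta(\tau_i)-\Delta(\tau_{i+1})=\frac{\mu_k}2+\gamma_k\ge\frac{u_i}8-\sqrt{\frac{v_k}{m_i}}+\gamma_k\ge\frac{u_i}{16},
\]
so that $\Delta(\tau_{i+1})\le u_{i+1}$.

Suppose now that $\hat k=\emptyset$. Concavity gives $g_{k^*}(1/2)\ge\frac23g_{k^*}(1/4)+\frac13g_{k^*}(1)$, which reads $\mu_{k^*}\ge\gamma_{k^*}+\Delta(\tau_i)/2$. If we had $\Delta(\tau_i)\ge5u_i/8$, then \eqref{eq:offset} would give $\mu_{k^*}\ge u_i/4+\sqrt{v_{k^*}/(\alpha m_i)}$. Chebyshev's inequality would then give $p_{k^*}\ge1-\alpha$, which is excluded. Hence $\Delta(\tau_{i+1})=\Delta(\tau_i)<5u_i/8\le u_{i+1}$.

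This proves that $\Delta(\hat\sigma)\le B(15/16)^S$. By the choice of $S$, we have $(15/16)^S\le C\eps$ and $B\le C(1+K+\log_+(1/\eps))$.
\end{proof}

\subsection{Applications}\label{sec:app}

\subsubsection{Linear aggregation of logarithms}

Let $H_1,\dots,H_N$ be Hermitian matrices on $\C^d$. For $1\le s\le N$, let $\cg_s$ be the closure of the set of states \eqref{eq:gibbs} for which $\lambda\in\R^N$ has at most $s$ non-zero coordinates. Linear aggregation is the case $s=N$. The set $\cg_s$ contains the normalized projections on the extreme eigenspaces of the corresponding $H_\lambda$, that is the ground states.

The weights cannot be discretized directly: they are unbounded, and the ground state is not a continuous function of their direction. We count sign patterns of polynomials instead, as is done for Vapnik-Chervonenkis classes in \cite{gj}. By \cite{war,pr}, $Q$ real polynomials of degree at most $d$ in $k\le Q$ variables take at most $(CdQ/k)^k$ sign patterns in $\{-1,0,1\}^Q$. This yields a ratio cover, in the terminology of \cite{clmqz}, for the matrix order.

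\begin{lem}\label{lem:cover}
For every $n\ge1$ there is a set $\mathcal N$ of at most $\binom Ns(Cn^2d^6)^{s+1}$ states such that each $\sigma\in\cg_s$ satisfies $\sigma\le(1+1/n)\tau$ for some $\tau\in\mathcal N$.
\end{lem}

\begin{proof}
By taking a union over the supports of $\lambda$, we may assume that $s=N$. Let $E$ be the real span of $1,H_1,\dots,H_s$. It has dimension $k\le\min(s+1,d^2)$. Each $\sigma_\lambda$ equals $e^{-A}$ for some $A\in E$, and $A\ge0$ because $\sigma_\lambda\le1$.

Let $\delta=1/(nd)$ and $r=\lceil3/\delta\rceil+1$. For $y\ge0$, we have $0\le1-(1+y)e^{-y}\le y^2/2$ and $(1+y)^r\ge r(r-1)y^2/2$. Therefore:
\[
0\le(1+y)^{-r}-e^{-ry}\le(1+y)^{-r}\,\frac{ry^2}2\le\frac1{r-1}\le\frac\delta3\cdot
\]
Thus the contraction $W_A=(1+A/r)^{-1}$ satisfies $\|e^{-A}-W_A^r\|\le\delta/3$, however large $A\ge0$ is.

By Cramer's rule, the real and imaginary parts of the entries of $W_A$ are $2d^2$ numbers in $[-1,1]$ of the form $P_j(A)/P_0(A)$. Here $P_j$ and $P_0(A)=\det(1+A/r)$ are real polynomials on $E$ of degree at most $d$, and $P_0(A)>0$ for $A\geq 0$. Let $\zeta=\delta/(6rd)$, and consider the polynomials $P_j-tP_0$ for $t\in\zeta\mathbb Z\cap[-2,2]$. Their number lies between $d^2$ and $Cd^3/\delta^2$, so they take at most $(Cd^4/\delta^2)^{s+1}$ sign patterns.

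If $A,A'\ge0$ have the same pattern, the entries of $W_A-W_{A'}$ have modulus at most $2\zeta$. Then $\|W_A-W_{A'}\|\le\delta/(3r)$, so $\|W_A^r-W_{A'}^r\|\le\delta/3$ and $\|e^{-A}-e^{-A'}\|\le\delta$. Choose one state $\sigma'=\sigma_\lambda$ for each pattern which occurs in the family. Every $\sigma_\lambda$, and hence every $\sigma\in\cg_s$, is within $\delta$ of some $\sigma'$, and thus satisfies $\sigma\le\sigma'+\delta$. We take for $\mathcal N$ the set of the states $(\sigma'+\delta)/(1+1/n)$.
\end{proof}

We can now state the main result.

\begin{theo}\label{theo:linear}
Let $H_1,\dots,H_N$ be any Hermitian matrices on $\C^d$, and let $1\le s\le N$, $n\ge1$ and $x>0$. There is an estimator $\hat\sigma$ such that, for every state $\rho$, with probability at least $1-e^{-x}$:
\[
\kl{\rho}{\hat\sigma}\le\inf_{\sigma\in\cg_s}\kl{\rho}{\sigma}
+\beta\,\frac{\log(nd)}{n}\Big(s\log(nd)+\log\binom Ns+x\Big),
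\]
where $\beta$ is an absolute constant. For $s=N$, the remainder is \eqref{eq:rate-lin}.
\end{theo}

\begin{proof}
Let $\mathcal N$ be given by Lemma \ref{lem:cover}, with a state repeated if it has only one element. By \eqref{eq:dom}, we have $\min_{\tau\in\mathcal N}\kl{\rho}{\tau}\le\inf_{\sigma\in\cg_s}\kl{\rho}{\sigma}+1/n$. Any states satisfy \eqref{eq:ref} with $h=1/d$ and $K=\log d$. We apply Proposition \ref{prop:gen} to $\mathcal N$, and use $\log|\mathcal N|\le\log\binom Ns+Cs\log(nd)$.
\end{proof}

\begin{rem}
Take $d=2^q$ and let the $H_k$ be the $4^q$ Pauli operators. The remainder is then at most $C(q+\log n)\big(s(q+\log n)+x\big)/n$. If $\rho$ is itself a thermal or ground state of a Hamiltonian with $s$ Pauli terms, this bounds $\kl{\rho}{\hat\sigma}$, and by Pinsker's inequality the squared trace distance. Neither the temperature nor the spectral gap appears. The estimator is a mixture of $O(\log(2n))$ Gibbs states, and in general it is not itself in $\cg_s$.
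\end{rem}

\begin{rem}
If the $H_k$ commute, one can measure each copy in a common eigenbasis and apply the progressive mixture rule of \cite{cat,yang} to $\mathcal N$. This gives a remainder $CN\log(nd)/n$ in expectation. Proposition \ref{prop:low-lin} with $x=1$ shows that this is false for general $H_k$.
\end{rem}

\subsubsection{Model selection aggregation}

For a finite family, the dimension can be removed from the bound.

\begin{theo}\label{theo:ms}
Let $\sigma_1,\dots,\sigma_N$ be any states on $\C^d$, with $N\ge2$. Let $x>0$ be such that $\eps=(\log(N)+x)/n\le1$. There is an estimator $\hat\sigma$ such that, for every state $\rho$, with probability at least $1-e^{-x}$:
\[
\kl{\rho}{\hat\sigma}\le\min_{1\le k\le N}\kl{\rho}{\sigma_k}+\beta\,\eps\log\Big(\frac{\min(N,d)}\eps\Big),
\]
where $\beta$ is an absolute constant.
\end{theo}

\begin{proof}
Condition \eqref{eq:ref} holds with $h=1/d$ and $K=\log d$. It also holds with $h=(1/d+\sum_k\sigma_k)/(N+1)$ and $K=\log(N+1)$. We apply Proposition \ref{prop:gen} with the better choice.
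\end{proof}

\section{Lower bounds}\label{sec:lower}

We first give three finite families of states which are hard to estimate. We then place each of them in a Gibbs family with few parameters.

\subsection{Three families of states}

A finite family is called \emph{$(r,\pi)$-hard} if, for every estimator $\hat\sigma$, some member $\sigma$ satisfies $\P_\sigma(\kl{\sigma}{\hat\sigma}\ge r)\ge\pi$. The family may be supported on a subspace of $\C^d$. We write $e_0,e_1,\dots$ for orthonormal vectors. The second family below is commutative, and is a standard example for discrete distributions, see \cite{mou,clmqz}.

\begin{lem}\label{lem:hard}
There are absolute constants $c>0$, $a\in(0,1/8]$ and $q_0$ such that the following hold for $1\le x\le n$.
\begin{enumerate}
\item[(a)] Let $p=x/(8n)$ and $z=\sqrt{p(1-p)}/2$. The two states
$\sigma_\pm=\left(\begin{smallmatrix}1-p&\pm z\\ \pm z&p\end{smallmatrix}\right)$
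form a $\big(c\frac xn\log\frac{en}x,\,e^{-x}/4\big)$-hard family.
\item[(b)] Let $p=x/(2n)$ and $M\ge3$. The states $\sigma_k=(1-p)e_0e_0^*+p\,e_ke_k^*$, $1\le k\le M$, form a $\big(c\frac xn\log(M+1),\,e^{-x}/2\big)$-hard family.
\item[(c)] Let $m\ge1$ and $q\ge q_0$ with $mq\le2n$, and let $p=amq/n$. For $u\in\{-1,1\}^q$, set $\varphi_u=\sqrt{1-p}\,e_0+\sqrt{p/q}\,\sum_{i=1}^qu_ie_i\in\C^{q+1}$. The states
\[
\sigma_\xi=\frac1m\bigoplus_{j=1}^m\varphi_{\xi_j}\varphi_{\xi_j}^*,\qquad\xi=(\xi_1,\dots,\xi_m)\in(\{-1,1\}^q)^m,
\]
form a $\big(c\frac{mq}n\log\frac{en}m,\,1/2\big)$-hard family.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The smaller eigenvalue $\nu$ of $\sigma_\pm$ satisfies $\nu(1-\nu)=\frac34p(1-p)$, so $\nu\le3p/4$. Let $h=(\sigma_++\sigma_-)/2$. For every state $\tau$, the concavity of $\ent$ gives:
\[
\frac{\kl{\sigma_+}{\tau}+\kl{\sigma_-}{\tau}}2=\kl{h}{\tau}+\ent(p)-\ent(\nu)\ge r:=\frac p4\log\frac{1-p}p\cdot
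\]
The two events $\{\kl{\sigma_\pm}{\hat\sigma}<r\}$ are therefore disjoint, and they define a test. The states $\sigma_\pm$ are the images of the pure states $\sqrt{1-p}\,e_0\pm\sqrt p\,e_1$ by the channel which halves off-diagonal entries. By Helstrom's formula, the two error probabilities of the test add up to at least
\[
1-\sqrt{1-(1-2p)^{2n}}\ge\tfrac12(1-2p)^{2n}\ge\tfrac12e^{-x}.
\]

(b) Let $\tau$ be a state with diagonal entries $t_k$, and let $y=1-t_0$. At least half of the indices $1\le k\le M$ satisfy $t_k\le2y/M$. For these, measuring in the basis gives:
\[
\kl{\sigma_k}{\tau}\ge(1-p)\log\frac{1-p}{t_0}+p\log\frac p{t_k}\ge y-p+p\log\frac{pM}{2y}\ge p\log\frac M2\cdot
\]
So there is a $k$ for which $\kl{\sigma_k}{\hat\sigma}\ge p\log(M/2)$ has probability at least $1/2$ in the state $(e_0e_0^*)^{\otimes n}$. We conclude using $\sigma_k^{\otimes n}\ge(1-p)^n(e_0e_0^*)^{\otimes n}$ and $(1-p)^n\ge e^{-x}$.

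(c) We take $\xi$ uniform and proceed in three steps.

\emph{First step: entropy in a fixed basis.} Let $(f_i)$ be an orthonormal basis of $\C^{q+1}$ and $w_i=|\sca{f_i}{\varphi_u}|^2$. Call $u$ exceptional if $\Ent(w)<c_0p\log(q/p)$. We claim that a uniform $u$ is exceptional with probability at most $e^{-q/5}$, if $c_0$ is small enough and $q_0$ large enough.

Let $t=p/q\le1/4$ and $I=\{i:w_i>t\}$. At most one $w_i$ exceeds $1/2$, and each $w_i\in(t,1/2]$ contributes at least $t\log(1/t)$ to the entropy. For $u$ exceptional, we thus have $|I|\le1+c_0q$, and also $\sum_{i\notin I}w_i\le c_0p$. Let $\Pi_I$ be the orthogonal projection of $\R^{q+1}$ on the span of $e_0$ and of the real and imaginary parts of the $f_i$, $i\in I$. Its rank is at most $3+2c_0q$. Viewing $u$ as the vector $\sum_iu_ie_i$, we get $\|\Pi_Iu\|^2\ge(1-c_0)q$. On the other hand, for a fixed set $I$ of this size and a standard Gaussian vector $g$:
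\[
\E\,e^{\|\Pi_Iu\|^2/4}=\E\,e^{\sca{u}{\Pi_Ig}/\sqrt2}\le\E\,e^{\|\Pi_Ig\|^2/4}\le2^{2+c_0q}.
\]
The probability of being exceptional is therefore at most
$2^{2+c_0q}e^{-(1-c_0)q/4}\sum_{i\le1+c_0q}\binom{q+1}i$, and the claim follows.

\emph{Second step: a state is close to few members.} Fix a state $\tau$, and let $\tau_j$ be $m$ times its $j$-th diagonal block, so that $\sum_j\tr\tau_j\le m$. Let $w^j$ be the vector $w$ associated with $\xi_j$ and an eigenbasis of $\tau_j$. Removing the off-diagonal blocks is a channel, so:
\[
\kl{\sigma_\xi}{\tau}\ge\frac1m\sum_{j=1}^m\Big(-\sca{\varphi_{\xi_j}}{\log(\tau_j)\varphi_{\xi_j}}+\tr\tau_j-1\Big)\ge\frac1m\sum_{j=1}^m\Ent(w^j).
\]
The last inequality is $w\log(w/\nu)-w+\nu\ge0$, applied to the eigenvalues $\nu$ of $\tau_j$. Let $r=c_0p\log(q/p)/2$. If $\kl{\sigma_\xi}{\tau}<r$, then more than half of the $\xi_j$ are exceptional. For $q_0\ge14$, this has probability at most $2^me^{-mq/10}\le e^{-mq/20}$.

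\emph{Third step: information in the sample.} The state $\sigma_\xi$ is the image by a fixed channel of the pure state $\Phi_\xi=m^{-1/2}\bigoplus_j\varphi_{\xi_j}$. Expand $\Phi_\xi^{\otimes n}$ in the product basis. Group the terms according to the parities of the numbers of occurrences of the $mq$ basis vectors which carry a sign. The groups are mutually orthogonal, and they depend on $\xi$ through distinct characters of $\{-1,1\}^{mq}$. So the entropy of $\E(\Phi_\xi\Phi_\xi^*)^{\otimes n}$ is that of the random vector of parities. Each parity is odd with probability at most $np/(mq)=a$. By Holevo's bound, the mutual information between $\xi$ and $\hat\sigma$ is at most $mq\ent(a)$. Fano's inequality and the second step give:
\[
\P\big(\kl{\sigma_\xi}{\hat\sigma}<r\big)\le\frac{mq\ent(a)+\log2}{mq/20}\le\frac12,
\]
for $a$ small and $q_0$ large. Since $q/p=n/(am)$, this proves (c).
\end{proof}

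\subsection{Linear aggregation of logarithms}

\begin{prop}\label{prop:low-lin}
There are absolute constants $\beta',C_2>0$ such that the following holds. Let $N\ge3$, $d\ge C_2N$ and $x\ge1$ with $N\log(d)+x\le n$. There are Hermitian matrices $H_1,\dots,H_N$ on $\C^d$ such that:
\[
\inf_{\hat\sigma}\sup_{\rho\in\cg_N}\P_\rho\left(\kl{\rho}{\hat\sigma}\ge\beta'\,\frac{N\log(d/N)\log(en/N)+x\log(end/x)}{n}\right)\ge\frac{e^{-x}}4,
\]
where the infimum is over all estimators.
\end{prop}

\begin{proof}
It is enough to treat separately the three terms $x\log(en/x)$, $x\log d$ and $N\log(d/N)\log(en/N)$, and to keep the largest.

The states of Lemma \ref{lem:hard}(a) belong to $\cg_N$ if the $H_k$ include the two real Pauli matrices on the span of $e_0,e_1$ and the projection on its orthogonal complement. This gives the first term.

For the second term, take $M=d-1$ in Lemma \ref{lem:hard}(b). Let $H_1,H_2,H_3$ vanish on $e_0$ and have eigenvalues $1$, $i$, $i^2$ on $e_i$ for $i\ge1$. Their span contains the matrix with eigenvalues $\log(p/(1-p))-b(i-k)^2$ on $e_i$, $i\ge1$. Its Gibbs state tends to $\sigma_k$ as $b\to\infty$.

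For the third term, let $m=\lfloor(N-1)/2\rfloor$, and let $q$ be the largest integer such that $m2^{q+1}\le d$. For $C_2$ large, we have $q\ge q_0$ and $cN\log(d/N)\le mq\le n$. We perturb the vectors of Lemma \ref{lem:hard}(c) to make them linearly independent. Add to $\C^{q+1}$ orthonormal vectors $f_u$, $u\in\{-1,1\}^q$, which gives a space of dimension at most $2^{q+1}$. For $\eta\in(0,1/2)$, set:
\[
\psi_u=\sqrt{1-\eta}\,\varphi_u+\sqrt\eta\,f_u,\qquad\sigma_\xi^\eta=\frac1m\bigoplus_{j=1}^m\psi_{\xi_j}\psi_{\xi_j}^*.
\]

Choose distinct non-zero real numbers $t_u$. Let $G$ be the operator such that $G\psi_u=t_u\psi_u$ and which vanishes on the orthogonal complement of the $\psi_u$. The matrix
\[
(G-t_u)^*(G-t_u)=G^*G-t_u(G+G^*)+t_u^2
\]
is non-negative, with kernel $\C\psi_u$. (This identity is familiar from the theory of the shell of an operator \cite{dav}.) Define $A_\xi=\bigoplus_j(G-t_{\xi_j})^*(G-t_{\xi_j})$, extended by the identity on the rest of $\C^d$. All the $A_\xi$ lie in the real span of $2m+1\le N$ fixed Hermitian matrices: the direct sum of the $G^*G$, extended in the same way, and for each block the matrices $G+G^*$ and $1$. We take these as the $H_k$. As $b\to\infty$, the state $e^{-bA_\xi}/\tr e^{-bA_\xi}$ tends to the normalized projection on the kernel of $A_\xi$, which is $\sigma_\xi^\eta$. Hence $\sigma_\xi^\eta\in\cg_N$.

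It remains to check that the perturbed family is still hard. Let $\Pi$ be the projection on the $m$ copies of $\C^{q+1}$. Given an estimator $\hat\sigma$, let $\tilde\sigma=\Pi\hat\sigma\Pi/\tr(\Pi\hat\sigma)$, with an arbitrary value if the trace vanishes. The channel $\tau\mapsto\Pi\tau\Pi\oplus\tr((1-\Pi)\tau)$ shows that
\[
\kl{\sigma^\eta_\xi}{\hat\sigma}\ge(1-\eta)\kl{\sigma_\xi}{\tilde\sigma}.
\]
For $\eta$ small enough, depending only on $n$, the laws of any measurement in the states $(\sigma_\xi^\eta)^{\otimes n}$ and $\sigma_\xi^{\otimes n}$ are within $1/4$ in total variation. Applying Lemma \ref{lem:hard}(c) to $\tilde\sigma$, we get that the perturbed family is $\big(\frac c2\frac{mq}n\log\frac{en}m,\,1/4\big)$-hard.
\end{proof}

\subsection{Model selection aggregation}

\begin{prop}\label{prop:low-ms}
Let $N\ge2$, $d\ge1+\log_2N$ and $x\ge1$ with $\log(N)+x\le n$. There are states $\sigma_1,\dots,\sigma_N$ on $\C^d$ such that:
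\[
\inf_{\hat\sigma}\max_{1\le k\le N}\P_{\sigma_k}\left(\kl{\sigma_k}{\hat\sigma}\ge\beta'\,\frac{\log(N)\log(en)+x\log\big(en\min(N,d)/x\big)}{n}\right)\ge\frac{e^{-x}}4,
\]
where $\beta'>0$ is an absolute constant.
\end{prop}

\begin{proof}
We again treat the terms separately, repeating states if a family has fewer than $N$ members. Lemma \ref{lem:hard}(a) gives the term $x\log(en/x)$. Lemma \ref{lem:hard}(b) with $M=\min(N,d-1)$ gives the term $x\log\min(N,d)$. Lemma \ref{lem:hard}(c) with $m=1$ and $q=\lfloor\log_2N\rfloor$ gives the term $\log(N)\log(en)$. If $M<3$ or $q<q_0$, the corresponding term is at most $Cx\log(en/x)$, and is covered by (a).
\end{proof}

\begin{rem}\label{rem:fail}
The states of Lemma \ref{lem:hard}(a) satisfy $h/2\le\sigma_\pm\le3h/2$, where $h$ is their average. Both the candidates and the true state thus obey the matrix analogue of the boundedness assumption of \cite{bddf}. Yet for $x=1$ the remainder is at least of order $\log(n)/n$. In particular, the term $\log_+(1/\eps)$ cannot be removed from Proposition \ref{prop:gen}.
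\end{rem}

\section{Appendix}

\subsection{Results on random subsets of copies}

We work with the projections $T_1,\dots,T_N$ of Proposition \ref{prop:search}. For a non-empty set $V$ of copies of $\ck$, let $\bar T_k(V)=|V|^{-1}\sum_{j\in V}T_k^{(j)}$. For a fixed $k$, all these operators commute. If $M$ is a permutation invariant operator on $|R|$ copies, $M(R)$ denotes its action on the copies in $R$. In this section, $\E$ is an average over random sets of copies.

Let $(V,W)$ be a uniformly random partition of a set $U$ into two parts of given sizes. In a joint eigenbasis of the $T_k^{(j)}$, Hoeffding's inequality for sampling without replacement \cite{hoe} gives, for $r>0$, the operator inequalities:
\begin{align}
\E\,\ind\{\pm(\bar T_k(V)-\bar T_k(U))\ge r\}&\le e^{-2|V|r^2},\label{eq:h1}\\
\E\,\ind\{\bar T_k(V)-\bar T_k(W)\ge2r\}&\le e^{-2|V|r^2}+e^{-2|W|r^2}.\label{eq:h2}
\end{align}

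Let $M_1,\dots,M_N\ge0$ be permutation invariant operators on $m$ copies, such that $F=1-\sum_kM_k\ge0$. The operator $F$ corresponds to the outcome $\emptyset$. We say that $(M_k)$ is \emph{$(m,v,a,b,\delta)$-admissible} if:
\begin{enumerate}
\item[(C)] for every $k$, we have $\sca{\varphi}{F\varphi}\le\delta\|\varphi\|^2$ for all $\varphi$ in the range of $\ind\{\bar T_k(\{1,\dots,m\})\ge a\}$;
\item[(S)] for a uniformly random partition $(R,V)$ of $m+v$ copies with $|R|=m$:
\[
\E\sum_kM_k(R)\,\ind\{\bar T_k(V)<b\}\le\delta .
\]
\end{enumerate}
These conditions concern all vectors, entangled or not, which allows us to iterate. The next lemma squares the error while adding only $v$ copies. It checks the outcome on the new copies, and then renormalizes by one step of Newton's iteration for the inverse square root.

\begin{lem}\label{lem:newton}
Suppose that an $(m,v,a,b,\delta)$-admissible family exists, with $v\le m$. Let $w\ge v$ and $r\in(0,1]$, and set $\gamma=v/(m+v)$ and $\theta=\exp(-\gamma^2r^2v/2)$. Then there is an $(m+v,w,a+3r,b-3r,18\delta^2+32\theta)$-admissible family.
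\end{lem}

\begin{proof}
On a set $U$ of $m+v$ copies, with a random partition $(R,V)$ as in (S), define:
\[
\tilde M_k=\E\,M_k(R)\ind\{\bar T_k(V)\ge b\},\qquad\tilde F=1-\sum_k\tilde M_k,\qquad G=\E\,F(R).
\]
We have $0\le\tilde F\le1$, and (S) gives $\|\tilde F-G\|\le\delta$. The new family is
\[
M_k^+=(1+\tilde F/2)\,\tilde M_k\,(1+\tilde F/2).
\]
It is permutation invariant, and $F^+=1-\sum_kM_k^+=(3\tilde F^2+\tilde F^3)/4$ lies between $0$ and $\tilde F^2$. Below, \eqref{eq:h1} and \eqref{eq:h2} are used only for sets of size at least $\gamma v/2$, so that each exponential term is at most $\theta$.

\emph{Condition (C).} Fix $k$ and omit it from the notation. If $\|\chi\|\le1$ and $\chi$ is in the range of $\Pi=\ind\{\bar T(U)\ge a+r\}$, then (C) and \eqref{eq:h1} give:
\begin{equation}\label{eq:G}
\sca{\chi}{G\chi}=\E\|F(R)^{1/2}\chi\|^2\le2\delta+2\,\E\|\ind\{\bar T(R)<a\}\chi\|^2\le2\delta+2\theta.
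\end{equation}
Let $\varphi$ be a unit vector in the range of $\ind\{\bar T(U)\ge a+3r\}$. As $G\ge0$, \eqref{eq:G} implies $\|\Pi G\varphi\|\le2\delta+2\theta$. Now let $\chi$ be a unit vector with $\Pi\chi=0$. The projection $Q=\ind\{\bar T(V)\ge a+2r\}$ commutes with $F(R)$, so by \eqref{eq:h1}:
\[
|\sca{\chi}{G\varphi}|=\big|\E\sca{Q\chi}{F(R)\varphi}+\E\sca{\chi}{F(R)(1-Q)\varphi}\big|\le2\sqrt\theta.
\]
Hence $\|\tilde F\varphi\|\le3\delta+4\sqrt\theta$, and $\sca{\varphi}{F^+\varphi}\le18\delta^2+32\theta$.

\emph{Condition (S).} Let $(R,V,W)$ be a uniformly random partition of $m+v+w$ copies into sets of sizes $m,v,w$, and let $U=R\cup V$. Define the projections $B_k$ and the contraction $A$ by:
\[
B_k=\ind\{\bar T_k(V)\ge b\}\,\ind\{\bar T_k(W)<b-3r\},\qquad A\varphi=\big(B_kM_k(R)^{1/2}\varphi\big)_{1\le k\le N}.
\]
Fix a unit vector $\varphi$, and write $\|Y\|_2=(\E\|Y\|^2)^{1/2}$ for a random vector $Y$. The quadratic form at $\varphi$ of the operator in (S) for the new family is $\|A(1+\tilde F(U)/2)\varphi\|_2^2$. Conditioning on $R$ and using \eqref{eq:h2}, we get $\|A\varphi\|_2^2\le2\theta$. Therefore:
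\begin{equation}\label{eq:S}
\|A(1+\tilde F(U)/2)\varphi\|_2\le\sqrt{2\theta}+\frac\delta2+\frac12\|AG(U)\varphi\|_2 .
\end{equation}

Given $(R,V,W)$, draw a second uniform partition $(R',V')$ of $U$ with $|R'|=m$, and write $\E'$ for the average over it. Set:
\[
\zeta_k=M_k(R)^{1/2}F(R')\varphi,\qquad Z=V\cap V'.
\]
Then $\sum_k\|\zeta_k\|^2\le1$ and $AG(U)\varphi=\E'(B_k\zeta_k)_k$. By Hoeffding's inequality, the event $\mathcal E=\{|Z|\ge\gamma v/2\}$ has conditional probability at least $1-\theta$. On $\mathcal E$, let $Q_k=\ind\{\bar T_k(Z)\ge b-r\}$, which commutes with $B_k$. Up to a vector of norm at most $\theta$, we have $AG(U)\varphi=Y_1+Y_2$ with:
\[
Y_1=\E'\,\ind_{\mathcal E}\,(B_kQ_k\zeta_k)_k,\qquad Y_2=\E'\,\ind_{\mathcal E}\,(B_k(1-Q_k)\zeta_k)_k.
\]

For $Y_1$, note that $B_kQ_k\le\ind\{\bar T_k(Z)-\bar T_k(W)\ge2r\}$. The pair $(R,R')$ determines $\zeta_k$ and $|Z|$. Given this pair, $(Z,W)$ is a uniform partition of the complement of $R\cup R'$. Jensen's inequality and \eqref{eq:h2} thus give:
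\[
\|Y_1\|_2^2\le\E\,\E'\,\ind_{\mathcal E}\sum_k\|B_kQ_k\zeta_k\|^2\le2\theta.
\]

For $Y_2$, fix $(R,V,W)$ and a unit vector $\chi=(\chi_k)_k$. We have $B_k(1-Q_k)\le\ind\{\bar T_k(V)-\bar T_k(Z)\ge r\}$, and given its size, $Z$ is a uniform subset of $V$. The Cauchy-Schwarz inequality and \eqref{eq:h1} give:
\[
|\sca{\chi}{Y_2}|^2\le\E'\,\ind_{\mathcal E}\sum_k\|B_k(1-Q_k)\chi_k\|^2\le\theta.
\]
So $\|Y_2\|\le\sqrt\theta$, and altogether $\|AG(U)\varphi\|_2\le4\sqrt\theta$. The right hand side of \eqref{eq:S} is then at most $\delta/2+4\sqrt\theta$, whose square is at most $18\delta^2+32\theta$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:search}}

Let $J\ge1$ be the smallest integer such that $2^J\ge2x$. Let $\ell=\lceil C_3(\log(N)+2^J)\rceil$, where $C_3$ is a large absolute constant, and let $m=2\ell$. For $0\le j\le J$, set:
\[
v_j=\Big\lceil\frac m{(J-j+1)^2}\Big\rceil,\qquad r_j=\frac\alpha{(J-j+1)^2},\qquad\delta_j=\frac{2^{-2^j}}{36}\cdot
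\]

\subsubsection*{First step: constant error}
We use an operator form of the telescoping argument for progressive mixtures \cite{cat,yang}. The integral form of the measurement is that of \cite{bt}, and the choice of a prefix of the sample appears in the Bayesian arguments of \cite{copw,jhl}. For $0\le i\le\ell$, let:
\[
Z_i=\sum_k(1+\alpha T_k)^{\otimes i},\qquad P_{k,i}=\int_0^\infty(Z_i+t)^{-1}(1+\alpha T_k)^{\otimes i}(Z_i+t)^{-1}\,dt,
\]
so that $Z_0=N$. The $P_{k,i}$ are non-negative and $\sum_kP_{k,i}=1$. By operator concavity, the logarithm lies below its tangent at $Z_i\otimes1$:
\[
\log Z_{i+1}-\log Z_i\otimes1\le\alpha\sum_kP_{k,i}\otimes T_k.
\]
By operator monotonicity, for every index $l$:
\[
\log Z_\ell\ge\log(1+\alpha)\sum_{j\le\ell}T_l^{(j)}\ge\alpha\Big(1-\frac\alpha2\Big)\sum_{j\le\ell}T_l^{(j)}.
\]

We sum the tangent inequalities over $0\le i<\ell$, and average over all permutations of a set $U$ of $2\ell$ copies. Let $P_k$ be the average of $\ell^{-1}\sum_{i<\ell}P_{k,i}\otimes1$ over the permutations of $\ell$ copies. For a uniform partition $(R,V)$ of $U$ into two halves, we obtain:
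\[
\E\sum_kP_k(R)\,\bar T_k(V)\ge\Big(1-\frac\alpha2\Big)\bar T_l(U)-\frac{\log N}{\alpha\ell}\ge\bar T_l(U)-\alpha .
\]

Set $M_k=\E\,P_k(R)\ind\{\bar T_k(V)\ge1/2\}$. Since $\ind\{y<1/2\}\le2(1-y)$ on $[0,1]$, we have $F\le2(1-\bar T_l(U))+2\alpha$. This gives (C) with $a=1-4\alpha$ and error $10\alpha\le\delta_0$. For (S) with $v_0$ additional copies and $b=1/2-2\alpha$, we condition on the set where $P_k$ acts and apply \eqref{eq:h2}. The error is at most $e^{-2\ell\alpha^2}+e^{-2v_0\alpha^2}\le\delta_0$. So $(M_k)$ is $(m,v_0,1-4\alpha,1/2-2\alpha,\delta_0)$-admissible.

\subsubsection*{Second step: iteration}
We apply Lemma \ref{lem:newton} for $j=0,\dots,J-1$, with $v=v_j$, $w=v_{j+1}$ and $r=r_j$. The number of copies stays between $m$ and $\pi^2m/6+J\le2m$. Hence at step $j$:
\[
\theta\le\exp\Big(-\frac{\alpha^2m}{8(J-j+1)^{10}}\Big)\le\exp\Big(-\frac{\alpha^2C_3\,2^{J-j}}{4(J-j+1)^{10}}\;2^j\Big).
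\]
The sequence $2^i/(i+1)^{10}$ is bounded away from zero, so $32\theta\le\delta_{j+1}/2$ for $C_3$ large. We also have $18\delta_j^2=\delta_{j+1}/2$ and $\sum_{j<J}3r_j\le2\alpha$. We end with an $(m',m,1-2\alpha,1/2-4\alpha,\delta_J)$-admissible family $(M_k)$, where $m\le m'\le2m\le C_0(\log(N)+x)$ and $\delta_J\le e^{-x}/36$.

\subsubsection*{Third step: conclusion}
We apply the measurement $(M_1,\dots,M_N,F)$ to $m'$ copies of $\omega$. If $\tr(\omega T_k)\le1/4$, Markov's inequality shows that $\ind\{\bar T_k(V)<1/2-4\alpha\}$ has probability at least $1/3$ on independent copies. Evaluating (S) in the state $\omega^{\otimes(m'+m)}$, we find that (1) fails with probability at most $3\delta_J$.

By (C), we have $F\le2\delta_J+2\,\ind\{\bar T_l(\{1,\dots,m'\})<1-2\alpha\}$ for every $l$. If $\tr(\omega T_l)\ge1-\alpha$, Hoeffding's inequality shows that (2) fails with probability at most $2\delta_J+2e^{-2m\alpha^2}$. For $C_3$ large, the two failure probabilities add up to at most $e^{-x}$. \qed

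\begin{thebibliography}{99}

\bibitem{aa} A.~Anshu and S.~Arunachalam. A survey on the complexity of learning quantum states. arXiv:2305.20069, 2023.

\bibitem{aaks} A.~Anshu, S.~Arunachalam, T.~Kuwahara, and M.~Soleimanifar. Sample-efficient learning of interacting quantum systems. \emph{Nature Physics}, 17, 2021.

\bibitem{aud} J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. In \emph{Advances in Neural Information Processing Systems 20}, 2007.

\bibitem{bo} C.~B\u{a}descu and R.~O'Donnell. Improved quantum data analysis. arXiv:2011.10908, 2020.

\bibitem{blmt} A.~Bakshi, A.~Liu, A.~Moitra, and E.~Tang. Learning quantum Hamiltonians at any temperature in polynomial time. In \emph{Proceedings of STOC}, 2024.

\bibitem{bt} S.~Beigi and M.~Tomamichel. Lower bounds on error exponents via a new quantum decoder. arXiv:2310.09014, 2023.

\bibitem{bha} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

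\bibitem{bddf} C.~Butucea, J.-F. Delmas, A.~Dutfoy, and R.~Fischer. Optimal exponential bounds for aggregation of estimators for the Kullback-Leibler loss. arXiv:1601.05686, 2016.

\bibitem{cat} O.~Catoni. \emph{Statistical Learning Theory and Stochastic Optimization}. Lecture Notes in Mathematics 1851. Springer, 2004.

\bibitem{copw} S.~Chen, R.~O'Donnell, A.~Pelecanos, and J.~Wright. Online shadow tomography matching the classical bounds. arXiv:2607.29686, 2026.

\bibitem{clmqz} S.~Compton, G.~Lugosi, J.~Mourtada, J.~Qian, and N.~Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.

\bibitem{drz} D.~Dai, P.~Rigollet, and T.~Zhang. Deviation optimal learning using greedy $Q$-aggregation. \emph{Ann. Statist.}, 40, 2012.

\bibitem{dav} C.~Davis. The shell of a Hilbert-space operator. \emph{Acta Sci. Math. (Szeged)}, 29, 1968.

\bibitem{fo} S.~T. Flammia and R.~O'Donnell. Quantum chi-squared tomography and mutual information testing. arXiv:2305.18519, 2023.

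\bibitem{gj} P.~W. Goldberg and M.~R. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18, 1995.

\bibitem{gpstw} S.~Grewal, A.~Pelecanos, J.~Spilecki, E.~Tang, and J.~Wright. Pretty good shadow tomography. arXiv:2610.06781, 2026.

\bibitem{hkt} J.~Haah, R.~Kothari, and E.~Tang. Optimal learning of quantum Hamiltonians from high-temperature Gibbs states. In \emph{Proceedings of FOCS}, 2022.

\bibitem{hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.

\bibitem{jhl} F.~G. Jeronimo, Q.~Huang, and L.~Liu. Dimension-free polylogarithmic quantum shadow tomography. arXiv:2608.06345, 2026.

\bibitem{lb} J.~Q. Li and A.~R. Barron. Mixture density estimation. In \emph{Advances in Neural Information Processing Systems 12}, 1999.

\bibitem{mou} J.~Mourtada. Estimation of discrete distributions in relative entropy, and the deviations of the missing mass. Preprint, 2025.

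\bibitem{nem} A.~Nemirovski. Topics in non-parametric statistics. In \emph{Lecture Notes in Mathematics 1738}. Springer, 2000.

\bibitem{pr} R.~Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. \emph{C. R. Acad. Sci. Paris}, 316, 1993.

\bibitem{laif} S.~Senge. LAIF: Autoresearch for the rest of us. A framework for open computational problems, with its results of October and November 2026. arXiv:2612.01141, 2026.

\bibitem{tsy} A.~B. Tsybakov. Optimal rates of aggregation. In \emph{Proceedings of COLT}, 2003.

\bibitem{war} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133, 1968.

\bibitem{wat} J.~Watrous. \emph{The Theory of Quantum Information}. Cambridge University Press, 2018.

\bibitem{yang} Y.~Yang. Mixing strategies for density estimation. \emph{Ann. Statist.}, 28, 2000.

\end{thebibliography}

\end{document}
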